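# How Much to Peel: A Coverage Law for Max-Margin ReLU Networks of Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Edits that randomize a shortcut can stand in for group labels, but they rarely reach every shortcut. Alavi (2026) determined how much coverage suffices for a linear classifier with a one-bit core. We answer this question, up to absolute constants, for max-margin ReLU networks of any depth on an *arbitrary* core. The networks are fully connected global optimizers with unpenalized biases. Each shortcut is a binary coordinate that agrees with the training label unless it is covered.

Define the *salience* of a feature as the squared margin that the network attains from that feature alone. Every shortcut-flip group is classified correctly if the uncovered saliences sum to less than half the salience of the core. Some group has errors if they sum to more than three times it. These constants cannot be improved beyond $4/7$ and $4/3$.

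Monotonicity in coverage does not carry over from the linear model. At every depth, covering one of two independent shortcuts can take worst-group accuracy from nearly $1$ to nearly $0$. Fragility to validator errors does carry over. Under partial coverage, one false accept that repeats a training core makes every max-margin network ignore the core entirely. We also prove additive margin bounds for nonlinear shortcuts, for local minimizers of regularized training, and for limits of gradient flow.

## 1 Introduction

Classifiers often rely on *shortcuts*, features whose relation to the label does not survive deployment (Geirhos et al., 2020). One remedy is to train on edits that randomize them. Real data contain several shortcuts, however, and suppressing one can increase reliance on another. This is the Whac-a-Mole effect (Li et al., 2023).

Alavi (2026) analyzed this remedy for a linear classifier whose core is one bit. Each feature then casts a vote weighted by its salience, and three conclusions follow. A cover suffices exactly when the core outweighs the uncovered shortcuts. Worst-group accuracy is monotone in the cover. In the max-margin regime, one wrongly accepted edit can erase the core.

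Two restrictions separate this theory from the models that it is meant to explain. First, **the core is one bit**. Cats and dogs do not differ along a coordinate, so it is not clear what the salience of a real core is. Second, **the classifier is linear**. A network can use a shortcut to gate its computation, and can switch to a different computation when coverage changes. We remove both restrictions in the max-margin regime.

**Contributions.** Unless stated otherwise, the results concern global max-margin networks and noiseless binary shortcuts (Section 2).

- **A coverage law** (Theorems 1 and 2, Corollary 3). For every core distribution, depth and width, sufficient coverage is determined up to absolute constants by one number, the squared margin of the core. We also bound the test error simultaneously on all flip groups.
- **Whac-a-Mole on the worst group** (Theorem 4). At every depth, one step of greedy covering can take worst-group accuracy from $1-\varepsilon$ to $\varepsilon$.
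- **Validator error** (Theorem 5). One false accept can erase any core. Under partial coverage, the budget for random false accepts is a count that does not grow with the sample size.
- **Extensions** (Theorem 6, Proposition 7). Additive bounds hold for nonlinear shortcuts. In terms of the attained margin, they also hold for local minimizers and gradient-flow limits on arbitrary training data.

## 2 Setup: Cores, Shortcuts, and Networks

**Data.** A labelled core $(c,y)\in\mathbb R^d\times\{\pm1\}$ has an arbitrary law $P$, whose support $\mathcal C$ is compact and contains both labels. The law may be an empirical distribution. An input is
$$x=(c,\;b_1z_1y,\;\dots,\;b_kz_ky),\qquad b_j>0,\quad z_j\in\{\pm1\}.$$

**Flip groups.** In the group $G_F$, for $F\subseteq[k]$, we draw $(c,y)\sim P$ and set $z_j=-1$ exactly for $j\in F$. Worst-group accuracy (WGA) is the smallest accuracy among these $2^k$ groups. An output of zero counts as an error.

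**Coverage.** Edits randomize the shortcuts in a covered set $K$. The remaining set is $U=[k]\setminus K$. The training set consists of all inputs with $(c,y)\in\mathcal C$, arbitrary $z_K$, and $z_j=1$ for $j\in U$.

**Networks.** Fix a depth $L\ge2$ and hidden widths that are all at least $2$. With $\sigma(t)=\max(t,0)$, let
$$f(x)=W_L\,\sigma(\cdots\sigma(W_1x+\beta_1)\cdots)+\beta_L,\qquad \Pi(f)=\prod_{l=1}^L\|W_l\|.$$
Matrix norms are Frobenius norms. A *max-margin network* minimizes $\Pi(f)$ subject to $yf(x)\ge1$ on the training set. Layers can be rescaled against each other without changing $f$. Hence every minimizer of the weight-decay penalty $\sum_l\|W_l\|^2$ under these constraints is a max-margin network. We write $\Gamma_K=\Pi(f)^{-2}$ for the optimal squared margin.

**Salience.** Let $g$ range over networks of the same depth and widths that read only the core. Define
$$\gamma_c=\sup_{\Pi(g)\le1}\ \min_{(c,y)\in\mathcal C}y\,g(c),\qquad s_c=\gamma_c^2 .$$
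The same definition applied to shortcut $j$ gives $s_j=b_j^2$. For the one-bit core $c=ay$ it gives $s_c=a^2$, as in Alavi (2026). Put $S_A=\sum_{j\in A}s_j$.

We assume $s_c+S_U>0$, so that max-margin networks exist. They need not be unique, and our statements hold for all of them.

## 3 Theory

Proofs are in Appendix A.

### 3.1 Partial coverage at every depth

**Theorem 1 (Additive rule).** *Let $f$ be a max-margin network for the cover $K$.*

1. *$f$ depends on the shortcuts only through the vote $\langle b_U,x_U\rangle$, which equals $y(S_{U\setminus F}-S_{U\cap F})$ on $G_F$. If $L=2$, then $f$ is non-decreasing in the vote.*
2. *$\max(s_c,S_U)\le\Gamma_K\le s_c+S_U$.*
3. *For any core in $\mathbb R^d$, flipping the shortcuts in $F$ changes $f$ by at most $2S_{U\cap F}/\Gamma_K$. In particular,*
$$y f(x)\ \ge\ 1-\frac{2S_{U\cap F}}{\Gamma_K}\qquad\text{on }G_F. \tag{1}$$
4. *The guaranteed worst-group margin $1-2S_U/\Gamma_K$ is non-decreasing in $K$.*

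For a one-bit core, $\Gamma_K=s_c+S_U$. The right side of (1) is then $(s_c+S_{U\setminus F}-S_{U\cap F})/\Gamma_K$, the exact margin in the linear model. Written in terms of $\Gamma_K$, the linear formula is therefore a lower bound for every depth and every core.

A Lipschitz estimate would give a loss of $2\sqrt{S_{U\cap F}/\Gamma_K}$. Optimality removes the square root. A faint shortcut moves the input little, and it also receives little weight.

**Theorem 2 (Coverage law).** *Let $D$ be the diameter of the set of cores. For every max-margin network:*

1. *If $S_U<s_c/2$, then $\mathrm{WGA}=1$.*
2. *If $S_U>3s_c$, then $\mathrm{WGA}<1$.*
3. *If $S_U>2D\sqrt{s_c}$, then $\mathrm{WGA}=0$.*

*At no depth can $1/2$ be replaced by a constant above $4/7$, or $3$ by a constant below $4/3$.*

Thus the linear criterion $S_U<s_c$ is neither sufficient nor necessary for ReLU networks, but it is never off by more than a factor of three. Suppose that shortcuts are covered in decreasing salience. It is safe to stop once the residual is below $s_c/2$. While the residual exceeds $3s_c$, no cover of that size is sufficient.

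The architecture enters only through $s_c$. Adding layers or neurons cannot decrease $s_c$, and it leaves $S_U$ unchanged. A core that is expensive to compute has small salience even when its two classes are far apart.

**Corollary 3 (Fresh data).** *Suppose that $\|c\|^2+S_U\le R^2$ on $\mathcal C$ and that $\kappa=1-2S_U/s_c>0$. Draw $n$ independent examples from $P$. With probability at least $1-\alpha$, if both labels occur, every max-margin network for the sample satisfies*
$$P\big(\text{some flip pattern of }(c,y)\text{ is misclassified}\big)\le\frac{6LR}{\kappa\sqrt{s_c\,n}}+\sqrt{\frac{\log(1/\alpha)}{2n}} .$$

### 3.2 Whac-a-Mole on the worst group

In the linear model, covering a shortcut can hurt individual groups but cannot lower WGA. For networks, the guarantee (1) on the worst group is still monotone. The accuracy is not.

**Theorem 4 (Coverage can destroy worst-group accuracy).** *For every $\varepsilon\in(0,1)$ there is a class-balanced law on five cores in $\mathbb R^2$, with two shortcuts satisfying $s_1>s_2$, such that every max-margin network of every depth has*
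$$\mathrm{WGA}\ge1-\varepsilon\ \text{ for }K=\emptyset,\qquad \mathrm{WGA}\le\varepsilon\ \text{ for }K=\{1\},\qquad \mathrm{WGA}=1\ \text{ for }K=\{1,2\}.$$

The mechanism is a *change of solution*. Three rare cores determine the optimum. With both shortcuts present, the cheapest way to fit them is linear, and the two common cores receive a large margin. Once the first shortcut is covered, a two-neuron solution becomes cheaper. It leaves the common cores so little margin that the weaker shortcut overturns them.

Theorem 2 limits this behavior. If a cover attains $\mathrm{WGA}=1$, so does every cover whose residual salience is less than one sixth as large.

### 3.3 Validator error

A *false accept* is an edit that keeps the label and the uncovered shortcuts, but replaces the core by one from the other class. We add the mislabelled core to $\mathcal C$ for training, and measure accuracy under the clean law $P$.

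**Theorem 5 (False accepts).** *Let $U\ne\emptyset$, and let $\|c\|^2+S_U\le R^2$ for all cores.*

1. *Suppose the core of one false accept also occurs in training with its true label. Then every max-margin network has zero first-layer weights on the core, and accuracy $0$ on $G_U$.*
2. *Suppose the training set contains $N$ false accepts whose cores are independent draws from $P$. With probability at least $1-\alpha$, whatever the other training examples are,*
$$\mathrm{WGA}\le\frac{6LR}{\sqrt{S_UN}}+\sqrt{\frac{\log(1/\alpha)}{2N}} .$$
3. *Conversely, let $32N+9\le R^2/S_U$ and $\varepsilon>0$. There are a law $P$ and a number $n$ such that training on $n$ genuine examples and $N$ such false accepts gives $\mathrm{WGA}\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

Part 1 holds however faint the uncovered shortcuts are. Parts 2 and 3 show that, at fixed depth and for large $R^2/S_U$, the best possible budget is of order $R^2/S_U$ false accepts. At any fixed positive rate of random false accepts, WGA tends to zero as the data set grows.

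### 3.4 Nonlinear shortcuts and local solutions

A background must itself be recognized before it can be exploited. To model this, let $\mathcal C$ be finite and let shortcut $j$ be a block of coordinates. It takes values in a finite set $\mathcal Z_j^{y}$ when aligned and in $\mathcal Z_j^{-y}$ when flipped. Given the label, all combinations of values occur.

Let $D_j$ be the diameter of $\mathcal Z_j^+\cup\mathcal Z_j^-$. Define the margins $\gamma_j$ and $\gamma_U$ like $\gamma_c$, using block $j$ alone and all uncovered blocks together.

**Theorem 6 (Nonlinear shortcuts).** *Every max-margin network ignores the covered blocks, and $\Gamma_K\ge s_c$. Moreover:*

1. *If $\gamma_U>2\gamma_c$, then $\mathrm{WGA}<1$.*
2. *On $G_F$ we have $yf(x)\ge1-\frac2{\Gamma_K}\sum_{j\in U\cap F}\eta_jD_j$, where $\eta_j=\frac12\operatorname{dist}(\mathcal Z_j^+,\mathcal Z_j^-)$. If $L=2$ and the width is unrestricted, this also holds with $\eta_j=\gamma_j$, which is never larger.*

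For wide two-layer networks, a large shortcut is therefore harmless if it is hard enough to decode.

The last result needs neither global optimality nor noiseless shortcuts.

**Proposition 7 (Local solutions).** *Let $(x_i,y_i)$ be any finite training set whose $j$th shortcut coordinate lies in $[-b_j,b_j]$. Let $\Pi(f)>0$, and suppose that one of the following holds.*

- *(a) $f$ is a local minimizer of $\sum_i\ell(y_if(x_i))+\frac\lambda2\sum_l\|W_l\|^2$, where $\lambda>0$ and $\ell$ is differentiable with $\ell'<0$. Let $m$ be the average of the margins $y_if(x_i)$ with weights $|\ell'(y_if(x_i))|$.*
- *(b) $f$ is a Karush–Kuhn–Tucker (KKT) point, in Clarke's sense, for minimizing $\frac12\sum_l\|W_l\|^2$ over bias-free networks subject to $y_if(x_i)\ge1$. Let $m=1$.*

*Then $m>0$, and at any input, flipping the shortcuts in $F$ changes $f/m$ by at most $2S_F/\widehat\Gamma$, where $\widehat\Gamma=(m/\Pi(f))^2$.*

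For gradient flow on the logistic loss in a bias-free network, once the summed loss is below $\log2$, every limiting direction is that of a KKT point (Lyu and Li, 2020). Case (b) applies to these limits. The bound covers all compositions of flips, including flips of shortcuts for which no edit is available.

## 4 Related Work

**Partial coverage in linear models.** The data model, the flip groups and the questions come from Alavi (2026). Nagarajan et al. (2021) and Puli et al. (2023) explain shortcut use through the linear max-margin bias. Khani and Liang (2021) show that removing a spurious feature can hurt in minimum-norm regression. Bai et al. (2025) bound the target risk of linear heads trained with noisy invariant pairs.

**Shortcuts in networks.** Shah et al. (2020) exhibit extreme simplicity bias on structured data. The closest theorem is due to Morwani et al. (2023). On a family of product distributions, they show that an infinitely wide two-layer network uses only a linearly separable coordinate, provided that its margin is at least the scale of the nonlinear coordinates. Our sharpness examples borrow the shape of their nonlinear coordinate. LaBonte and Muthukumar (2026) analyze stochastic gradient descent with an XOR core, and Lim et al. (2026) use the neural tangent kernel. To our knowledge, Theorem 2 is the first pair of success and failure conditions that match up to constants for arbitrary cores and depths.

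**Minimum-norm networks.** Exact solutions are known for special data (Savarese et al., 2019; Ergen and Pilanci, 2021), and Timor et al. (2023) prove a low-rank bias at large depth. KKT points need not be optimal (Vardi et al., 2022), which is why Proposition 7 uses the attained margin. We use the path-norm inequality of Neyshabur et al. (2015). Lemma 9 adapts the standard layer-by-layer Rademacher argument (Golowich et al., 2018) to unpenalized biases.

## 5 Discussion

For max-margin ReLU networks, the linear theory predicts the required coverage up to constants, once salience is read as squared margin. Its warning about false accepts holds at every depth. Its assurance that coverage cannot hurt the worst group fails, so intermediate covers need to be evaluated.

The optimal constants in Theorem 2 remain open within $[1/2,4/7]$ and $[4/3,3]$. The failure results concern global optimizers. Shortcuts occupy their own coordinates, and the first layer is fully connected. Finally, $\Pi(f)$ can be very large for networks trained in practice, and we make no claim that Proposition 7 is numerically tight for them.

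## Appendix A: Proofs

Write $\Lambda=\prod_{l\ge2}\|W_l\|$. We use four elementary facts.

- **Lipschitz bound.** The output is $\Lambda$-Lipschitz in the first-layer pre-activation.
- **Freezing.** Fixing some input coordinates gives a network in the others. The corresponding columns of $W_1$ are deleted and their contribution moves into $\beta_1$.
- **Scaling.** Multiplying $W_1$ and all biases by $t>0$ multiplies both $f$ and $\Pi(f)$ by $t$. Hence any network $g$ has training margin at most $\sqrt{\Gamma_K}\,\Pi(g)$. If $g$ reads only the core, its margin is at most $\gamma_c\Pi(g)$.
- **Affine functions.** On a bounded set, $\langle w,x\rangle+\beta$ is computed with $\Pi=\|w\|$ by a chain of neurons that are kept active by their biases.

To see that minimizers exist, take a minimizing sequence and rescale the layers so that the weights are bounded. Proceed layer by layer. If a pre-activation has constant strict sign on the training set, shift its bias until it touches zero there. The neuron's output changes by a constant on the training set, which the next biases absorb. The hidden biases are now bounded. So is $\beta_L$, because $f$ takes both signs. A subsequence therefore converges.

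### A.1 Proof of Theorem 1 and Theorem 2(1)–(3)

*Proof of Theorem 1.* Split $W_1=(W_c,W_K,W_U)$. Every value of $x_K$ occurs with every labelled core, so freezing $x_K$ at any such value preserves the constraints. This strictly lowers $\Pi$ unless $W_K=0$.

If $U=\emptyset$, parts 1–3 follow. Otherwise put $S=S_U$. In training $x_U=yb_U$, so replacing $W_U$ by $W_Ub_Ub_U^\top/S$ preserves all training outputs. This strictly lowers $\Pi$ unless it leaves $W_U$ unchanged. Hence
$$f(x)=\varphi(c,\tau),\qquad \tau=\langle b_U,x_U\rangle/S,$$
where the network $\varphi$ has first layer $(W_c,v)$ with $v=W_Ub_U$.

Set $A=\Lambda\|W_c\|$ and $\rho=\Lambda\|v\|$. Then $\varphi$ is $A$-Lipschitz in $c$ and $\rho$-Lipschitz in $\tau$, and it solves
$$\frac1{\Gamma_K}=\min\Big\{A^2+\frac{\rho^2}{S}\ :\ y\,\varphi(c,y)\ge1\text{ on }\mathcal C\Big\}. \tag{2}$$

*Part 1.* It remains to treat $L=2$. Suppose that a neuron with output weight $a_i$ has $a_iv_i<0$. Its contribution is non-increasing in $\tau$. Setting $v_i=0$ therefore lowers no training margin, and it strictly lowers $\Pi$. So all $a_iv_i\ge0$, and $\varphi$ is non-decreasing in $\tau$.

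*Part 2.* Core-only networks give $\Gamma_K\ge s_c$, and the affine function $\tau$ gives $\Gamma_K\ge S$. The core-only network $\varphi(\cdot,0)$ has $\Pi=A$ and margin at least $1-\rho$. Thus
$$1-\rho\le\gamma_cA. \tag{3}$$
By Cauchy–Schwarz, $1\le(\gamma_cA+\rho)^2\le(s_c+S)(A^2+\rho^2/S)=(s_c+S)/\Gamma_K$.

*Part 3.* Replace $v$ by $(1-t)v$ for small $t>0$. The margin remains at least $1-t\rho$, so scaling gives
$$A^2+(1-t)^2\frac{\rho^2}S\ \ge\ \frac{(1-t\rho)^2}{\Gamma_K}.$$
Equality holds at $t=0$. Comparing derivatives there gives $\rho^2/S\le\rho/\Gamma_K$, so $\rho\le S/\Gamma_K$. Flipping $F$ changes $\tau$ by at most $2S_{U\cap F}/S$. It therefore changes $f$ by at most $2S_{U\cap F}/\Gamma_K$.

*Part 4.* By (2), $S/\Gamma_K$ is the minimum of $SA^2+\rho^2$ over a set that does not depend on $S$. It is therefore non-decreasing in $S$. It equals zero when $U=\emptyset$. ∎

*Proof of Theorem 2(1)–(3).* Part 1 follows from (1) and $\Gamma_K\ge s_c$.

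For the other parts, $\Gamma_K\ge S$ and (2) give
$$SA^2\le1-\rho^2. \tag{4}$$

Suppose that the accuracy on $G_U$ is $1$. By continuity, $\varphi(c,1)\le0$ for every negative core. Also $\varphi(c,1)\ge1$ for every positive core. So the core-only network $\varphi(\cdot,1)-\frac12$ has margin at least $\frac12$, and $u:=\gamma_cA\ge\frac12$.

By (4), $(S/s_c)\,u^2\le1-\rho^2$. If $u\ge1$, this gives $S\le s_c$. If $u<1$, then (3) gives $\rho\ge1-u>0$, and hence
$$\frac S{s_c}\le\frac{2u-u^2}{u^2}=\frac2u-1\le3 .$$
This proves part 2.

Next, (3) and (4) give $SA^2\le2(1-\rho)\le2\gamma_cA$. Therefore
$$A\le2\gamma_c/S. \tag{5}$$
If $S>2D\gamma_c$, then $AD<1$. Every core is within distance $D$ of a positive core and of a negative core. Hence $\varphi(c,1)>0>\varphi(c,-1)$ for all cores. On $G_U$ we have $\tau=-y$, so every prediction is wrong. ∎

### A.2 Proof of sharpness in Theorem 2, and of Theorem 4

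Both results rest on solving a three-point problem at every depth.

**Lemma 8.** *Let the training set consist of a negative point $q$ and positive points $p_1,p_2$. Put $d_i=p_i-q$.*

*(a) Suppose that the angle between $d_1$ and $d_2$ exceeds $120^\circ$. Let $n_i(x)=\sigma(\langle d_i,x-q\rangle)/\|d_i\|^2$. Then $f^\circ=-1+2n_1+2n_2$ is optimal, with $\Pi=2/\|d_1\|+2/\|d_2\|$. If the angle is less than $180^\circ$, every optimal network equals $f^\circ$ wherever $n_1+n_2\le1$.*

*(b) Suppose that $e=\lambda_1d_1+\lambda_2d_2$ is a unit vector, where $0<\lambda_i\|d_i\|<1$, and that $\langle e,d_1\rangle=\langle e,d_2\rangle=h$. Then the affine function $f^\circ=-1+2\langle e,x-q\rangle/h$ is optimal. Every optimal network has the same sign as $f^\circ$ everywhere.*

*Proof.* A *path* $\pi$ chooses one neuron in each hidden layer. Multiply the row of $W_1$ at its first neuron by all later weights along the path. Write the result as $\omega_\pi w_\pi$, with $\omega_\pi\ge0$ and $\|w_\pi\|=1$.

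For inputs $x,x'$, give each neuron the difference quotient of $\sigma$ between its two pre-activations, or $0$ if they coincide. Let $t_\pi\in[0,1]$ be the product of these quotients along $\pi$. Expanding layer by layer gives
$$f(x)-f(x')=\sum_\pi\omega_\pi t_\pi\langle w_\pi,x-x'\rangle. \tag{6}$$
Write $t^i_\pi$ for the value at $(x,x')=(p_i,q)$.

Let $r_1$ be the vector of row norms of $W_1$, and let $r_l=|W_l|r_{l-1}$, with absolute values taken entrywise. Cauchy–Schwarz gives $\|r_l\|\le\|W_l\|\|r_{l-1}\|$. Hence
$$\sum_\pi\omega_\pi=r_L\le\Pi(f). \tag{7}$$
If equality holds and $\Pi(f)>0$, then $|W_l|=r_lr_{l-1}^\top/\|r_{l-1}\|^2$ for all $l\ge2$. In that case call a neuron *live* if its entry of $r_l$ is positive. Then $\omega_\pi>0$ exactly when all neurons on $\pi$ are live, and the other neurons have no outgoing weights.

*(a)* Put $e_i=d_i/\|d_i\|$. The function $f^\circ$ is feasible. It is computed with the stated $\Pi$ by two first-layer neurons, each with incoming and outgoing norm $\sqrt{2/\|d_i\|}$, followed by a chain of unit weights.

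For any feasible $f$, (6) and (7) give
$$\sum_i\frac2{\|d_i\|}\le\sum_i\frac{f(p_i)-f(q)}{\|d_i\|}=\sum_\pi\omega_\pi\langle w_\pi,\,t^1_\pi e_1+t^2_\pi e_2\rangle\le\Pi(f).$$
The last step uses $\|se_1+te_2\|\le1$ on $[0,1]^2$. Indeed, for $st>0$ we have $\|se_1+te_2\|^2<s^2+t^2-st\le1$. The norm equals $1$ only at $(1,0)$ and $(0,1)$. This proves that $f^\circ$ is optimal.

Now let $f$ be any optimizer, so that equality holds throughout. Then $f(q)=-1$ and $f(p_i)=1$. Every path with $\omega_\pi>0$ has a *type* $i$, meaning that $w_\pi=e_i$, $t_\pi^i=1$ and $t_\pi^{3-i}=0$. Both types occur, because $f(p_i)>f(q)$ for both $i$. Since $e_1\ne\pm e_2$, the first neuron of a path determines its type.

Every live neuron beyond the first layer thus lies on paths of both types. Both of its quotients equal $1$, so its pre-activation is nonnegative at $q$, $p_1$ and $p_2$. Consequently the quotients of a path are those of its first neuron.

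Consider a live first-layer neuron of type $1$. Its pre-activation is nonnegative at $q$. If its row were a positive multiple of $-e_1$, the pre-activation would be larger at $p_2$ than at $q$, giving $t^2=1$. So its row is a positive multiple of $e_1$. Then $t^2=0$ forces its pre-activation at $q$ to be zero. Its output is therefore a positive multiple of $n_1$. Type $2$ is symmetric.

It follows that $f$ is a function of $(n_1,n_2)$. The training points map to $(0,0)$, $(1,0)$ and $(0,1)$. By induction over layers, all later live pre-activations are affine and nonnegative on the triangle with these vertices. So $f$ is affine on that triangle, and it agrees with $f^\circ$ at the vertices.

*(b)* Note that $(\lambda_1+\lambda_2)h=1$. For any feasible $f$,
$$\frac2h\le\sum_i\lambda_i\big(f(p_i)-f(q)\big)=\sum_\pi\omega_\pi\langle w_\pi,\,t^1_\pi\lambda_1d_1+t^2_\pi\lambda_2d_2\rangle\le\Pi(f).$$
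Here $\|s\lambda_1d_1+t\lambda_2d_2\|$ is convex on $[0,1]^2$. It equals $1$ at $(1,1)$ and is smaller at the other vertices, so it is below $1$ everywhere else. The affine function attains $\Pi=2/h$, and is therefore optimal.

For any optimizer, all paths with $\omega_\pi>0$ have $w_\pi=e$. By (6), $f(x)=g(\langle e,x-q\rangle)$, where $g$ is non-decreasing and $(2/h)$-Lipschitz. Since $g(0)\le-1$ and $g(h)\ge1$, we have $g(t)=-1+2t/h$ on $[0,h]$. Monotonicity determines the sign elsewhere. ∎

*Proof of sharpness in Theorem 2.* Take positive cores $(\pm1,a)$, a negative core $(0,-a)$, and one uncovered shortcut of salience $S=b^2$. The differences $d_i$ are $(\pm1,2a,2b)$. Put $T=a^2+S$.

The cosine of their angle is $(4T-1)/(4T+1)$, so Lemma 8(a) applies if $T<1/12$. If $T>1/12$, Lemma 8(b) applies with $\lambda_1=\lambda_2=1/(4\sqrt T)$. Applying (a) to the cores alone gives
$$s_c=(1+4a^2)/16\qquad\text{for }a^2<1/12.$$

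First take $a^2=1/24$, so that $s_c=7/96$. Let $S>1/24=\frac47s_c$. By (b), the sign of $yf$ on the flipped group is that of $a^2-S<0$. Hence $\mathrm{WGA}=0$.

Next take $a=0$ and $0<S<1/12=\frac43s_c$. At a flipped positive point, $n_1+n_2=1/(1+4S)\in(\frac12,1)$. At the flipped negative point, $n_1+n_2=8S/(1+4S)<\frac12$. By (a), $\mathrm{WGA}=1$. ∎

*Proof of Theorem 4.* Take $s_1=65$, $s_2=15$, and the following cores.

| core | $(-6,1)$ | $(100,1)$ | $(0,-1)$ | $(25,84)$ | $(-27,-84)$ |
|---|---|---|---|---|---|
| label | $+$ | $+$ | $-$ | $+$ | $-$ |
| mass | $\varepsilon/4$ | $\varepsilon/4$ | $\varepsilon/2$ | $(1-\varepsilon)/2$ | $(1-\varepsilon)/2$ |

Covered coordinates have zero weight and may be deleted. The three rare cores give $d_1=(-6,2,2b_U)$ and $d_2=(100,2,2b_U)$.

In the first two cases below, the three-point solution $f^\circ$ also has margin at least $1$ on the two common cores. The five-point problem therefore has the same optimal value. Each of its optimizers is then a three-point optimizer, and Lemma 8 applies to it.

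*Case $K=\emptyset$.* Here $\|d_1\|^2=360$ and $\|d_2\|^2=10324$. Take $\lambda_1=100/1908$ and $\lambda_2=6/1908$. Then $e=(0,2,2b_U)/18$ is a unit vector and $h=18$. We have $\lambda_i\|d_i\|<1$, because $100^2\cdot360<1908^2$ and $6^2\cdot10324<1908^2$. Lemma 8(b) gives
$$f^\circ(x)=\big(c_2+\langle b_U,x_U\rangle\big)/81 .$$
The common cores have training margin $164/81$. On every flip group they have $yf^\circ\ge(84-80)/81>0$. Hence $\mathrm{WGA}\ge1-\varepsilon$.

*Case $K=\{1\}$.* Now $\|d_1\|^2=100$, $\|d_2\|^2=10064$ and $\langle d_1,d_2\rangle=-536$. The cosine lies between $-0.54$ and $-0.53$, so Lemma 8(a) applies. With $u=2(c_2+\langle b_U,x_U\rangle+16)$,
$$n_1=\frac{\sigma(u-6c_1)}{100},\qquad n_2=\frac{\sigma(u+100c_1)}{10064}.$$

| core | shortcut 2 | $u$ | $n_1$ | $n_2$ | $f^\circ$ |
|---|---|---|---|---|---|
| $(25,84)$ | aligned | $230$ | $0.80$ | $2730/10064$ | $>1$ |
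| $(25,84)$ | flipped | $170$ | $0.20$ | $2670/10064$ | $<0$ |
| $(-27,-84)$ | aligned | $-166$ | $0$ | $0$ | $-1$ |
| $(-27,-84)$ | flipped | $-106$ | $0.56$ | $0$ | $0.12$ |

The aligned rows confirm feasibility. The flipped rows have $n_1+n_2\le1$, so every optimizer misclassifies both. Hence $\mathrm{WGA}\le\varepsilon$.

*Case $K=\{1,2\}$.* The coordinate $c_2$ separates the cores, so $s_c>0=S_U$. Theorem 2(1) gives $\mathrm{WGA}=1$. ∎

### A.3 Proof of Corollary 3 and Theorem 5

We use two standard results (Mohri et al., 2018).

- Composing a class with a $1$-Lipschitz function does not increase its Rademacher complexity $\mathfrak R_N=\frac1N\mathbb E\sup_g\sum_i\epsilon_ig(x_i)$, where the $\epsilon_i$ are independent uniform signs.
- For a $[0,1]$-valued class, with probability at least $1-\alpha$, no expectation exceeds its sample mean by more than $2\mathfrak R_N+\sqrt{\log(1/\alpha)/(2N)}$.

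**Lemma 9.** *Fix $B,\kappa>0$, and let $(x_i,y_i)_{i\le N}$ be independent draws from a law with $\|x\|\le R$. With probability at least $1-\alpha$, the following holds. Every depth-$L$ network that has $\Pi(f)\le B$, takes both signs on the ball of radius $R$, and satisfies all $y_if(x_i)\ge1$ obeys*
$$\Pr\big(yf(x)\le1-\kappa\big)\le\frac{6LBR}{\kappa\sqrt N}+\sqrt{\frac{\log(1/\alpha)}{2N}} .$$

*Proof.* Let $\mathcal F_l$ consist of the functions $g-g(0)$, where $g$ has depth $l$ and $\Pi(g)\le1$. They are bounded by $R$ on the ball. For fixed points $x_i$, put $M_l=\mathbb E\sup_{g\in\mathcal F_l}\sum_i\epsilon_ig(x_i)$. Then $M_1\le R\sqrt N$.

A network of depth $l+1$ is $\sum_ja_j\sigma(g_j)+\beta$, where $\sum_j|a_j|\Pi(g_j)$ is at most its $\Pi$ by Cauchy–Schwarz. So $\mathcal F_{l+1}$ lies in the absolutely convex hull of the functions
$$\psi=\sigma(g+t)-\sigma(t),\qquad g\in\mathcal F_l.$$
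On the ball we may take $|t|\le R$, and we have $|\psi|\le R$.

Let $Z(\epsilon)=\sup_\psi\sum_i\epsilon_i\psi(x_i)$. Applying contraction to the first term of $\psi$ and bounding the second directly gives $\mathbb EZ\le M_l+2R\sqrt N$. Changing one sign changes $Z$ by at most $2R$, so the Efron–Stein inequality gives $\operatorname{Var}Z\le NR^2$. Therefore
$$M_{l+1}\le\mathbb E\max\big(Z(\epsilon),Z(-\epsilon)\big)\le\mathbb EZ+\sqrt{\operatorname{Var}Z}\le M_l+3R\sqrt N .$$
Thus $M_L\le(3L-2)R\sqrt N$.

A network with $\Pi(f)\le B$ that takes both signs on the ball has $|f(0)|\le BR$. These networks therefore have $\mathfrak R_N\le3LBR/\sqrt N$. Apply the two standard results to the ramp loss that falls linearly from $1$ at margin $1-\kappa$ to $0$ at margin $1$. ∎

*Proof of Corollary 3.* The salience of the sampled cores is at least $s_c$. By Theorem 1, $f$ reads only $(c,x_U)$ and has $\Pi(f)\le s_c^{-1/2}$. Moreover, no flip changes it by more than $2S_U/s_c=1-\kappa$. An example whose aligned margin exceeds $1-\kappa$ is thus correct under every flip. Apply Lemma 9 to the inputs $(c,yb_U)$. ∎

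*Proof of Theorem 5.* *Part 1.* A core that carries both labels makes the margin $\gamma_c$ of the training cores zero. By (5), $A=0$, so $W_c=0$. Then $\varphi(c,1)\ge1$ and $\varphi(c,-1)\le-1$ for every $c$. All of $G_U$ is misclassified.

*Part 2.* A false accept built from $(c,y)\sim P$ is the input $(c,-yb_U)$ with label $-y$. It is a draw from $G_U$ with its label reversed. Theorem 1 gives $\Pi(f)\le S_U^{-1/2}$. Apply Lemma 9 to the false accepts with $\kappa=1$. This bounds the probability under $G_U$ that $-yf(x)\le0$, an event that includes every correct prediction.

*Part 3.* Put $a^2=(R^2-S_U)/2$, so that $a^2\ge4S_U(1+4N)$. Take orthonormal vectors $e_0$ and $e_{i,y}$, for $i\in[M]$ and $y=\pm1$. Let $c=a(ye_0+e_{i,y})$, with $(i,y)$ uniform.

With probability at least $1-nN/M$, no false accept shares its core with a genuine example. On this event let $w=e_0-2\sum ye_{i,y}$, summing over the distinct falsely accepted cores. The function $\langle w,c\rangle$ fits all training labels with margin $a$, and $\|w\|^2\le1+4N$. Hence $\Gamma_K\ge4S_U$.

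By Theorem 1, no flip changes $f$ by more than $\frac12$. Apply Lemma 9 to the genuine examples, with $\kappa=\frac12$, $B=(4S_U)^{-1/2}$ and $\alpha=\varepsilon/2$. Choose $n$ so that its bound is at most $\varepsilon$, and then choose $M\ge2nN/\varepsilon$. ∎

### A.4 Proof of Theorem 6

Freezing shows as before that covered blocks have zero weights. Core-only networks give $\Gamma_K\ge s_c$. Write $\Pi=\Pi(f)=\Gamma_K^{-1/2}$.

*Part 1.* Suppose that $\mathrm{WGA}=1$. Freeze each uncovered block at a value in $\mathcal Z_j^+$. The resulting network is at least $1$ on positive cores and negative on negative cores. Subtracting $\frac12$ gives a core-only network of margin at least $\frac12$. Hence $\frac12\le\gamma_c\Pi$. Since $\gamma_U\Pi\le1$, we obtain $\gamma_U\le2\gamma_c$.

*Part 2.* Fix $j\in U$. Define $\theta\in[0,\pi/2]$ so that the columns of $W_1$ in block $j$ have norm $\|W_1\|\sin\theta$. We construct a network $\bar f$ that ignores block $j$, has $\Pi(\bar f)\le\Pi\cos\theta$, and has margin at least $1-\eta_j\Pi\sin\theta$.

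At any depth, freeze block $j$ at the midpoint of a closest pair in $\mathcal Z_j^+\times\mathcal Z_j^-$. The Lipschitz bound gives the required margin.

For $L=2$ and unrestricted width, the least value of $\Pi$ over rescalings of the neurons is $\sum_i|a_i|\|w_i\|$. The functions with $\Pi\le1$ therefore form a convex set. Because the output bias is free,
$$2\gamma_j=\sup_{\Pi(g)\le1}\ \min_{z^\pm\in\mathcal Z_j^\pm}\big(g(z^+)-g(z^-)\big).$$
By the minimax theorem, there are laws $\mu_\pm$ on $\mathcal Z_j^\pm$ such that $\mathbb E_{\mu_+}g-\mathbb E_{\mu_-}g\le2\gamma_j\Pi(g)$ for every two-layer network $g$ on block $j$. Let
$$\bar f=\tfrac12\big(\mathbb E_{\mu_+}f+\mathbb E_{\mu_-}f\big),$$
where the averages are over block $j$. Convexity gives a representation with $\Pi(\bar f)\le\Pi\cos\theta$.

Fix the other blocks at training values with label $y$. Then $y\,\mathbb E_{\mu_y}f\ge1$. As a function of block $j$, the network $f$ has norm product $\Pi\sin\theta$. Hence
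$$y\bar f=y\,\mathbb E_{\mu_y}f-\tfrac12\big(\mathbb E_{\mu_+}f-\mathbb E_{\mu_-}f\big)\ge1-\gamma_j\Pi\sin\theta .$$

In both cases, optimality of $f$ and scaling give
$$1-\eta_j\Pi\sin\theta\le\cos\theta\le1-\tfrac12\sin^2\theta .$$
So $\sin\theta\le2\eta_j\Pi$. Changing block $j$ therefore changes $f$ by at most $\Pi D_j\sin\theta\le2\eta_jD_j/\Gamma_K$. Start from a training input and sum over $j\in U\cap F$. ∎

### A.5 Proof of Proposition 7

We find weights $\alpha_i\ge0$ such that, for every vector $v$,
$$\|W_1v\|\le\Lambda\sum_i\alpha_i|\langle x_i,v\rangle|,\qquad \|W_1\|^2=m\sum_i\alpha_i. \tag{8}$$

*Case (a).* Put $\alpha_i=|\ell'(y_if(x_i))|/\lambda$. For a unit vector $v$, replace $W_1$ by $W_1(I-tvv^\top)$. The penalty falls by $\lambda(t-t^2/2)\|W_1v\|^2$. Each $f(x_i)$ changes by at most $t\Lambda\|W_1v\|\,|\langle x_i,v\rangle|$. Local optimality as $t\downarrow0$ gives the inequality in (8). Next multiply $W_1$ and all biases by $1+t$. The derivative of the objective at $t=0$ vanishes, which gives the equality.

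*Case (b).* Wherever $f(x_i)$ is differentiable in the parameters, its gradient in $W_1$ has the form $g_ix_i^\top$ with $\|g_i\|\le\Lambda$. Homogeneity gives $\langle g_i,W_1x_i\rangle=f(x_i)$. These properties pass to limits and convex combinations, so they hold for Clarke gradients.

The KKT conditions give $W_1=\sum_i\alpha_iy_ig_ix_i^\top$, where $\alpha_i\ge0$, and $\alpha_i=0$ unless $y_if(x_i)=1$. Multiplying by $v$ gives the inequality in (8). Taking the inner product with $W_1$ gives the equality.

Since $W_1\ne0$, (8) implies $m>0$. Let $v$ be the displacement caused by flipping $F$. Its entries are $\pm2b_j$ on $F$ and zero elsewhere, so $|\langle x_i,v\rangle|\le2S_F$. Therefore
$$|f(x+v)-f(x)|\le\Lambda\|W_1v\|\le\frac{2S_F\Lambda^2\|W_1\|^2}{m}=\frac{2mS_F}{\widehat\Gamma}.\qquad∎$$
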